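\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\img}{im}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\back}{\mathsf{back}}
\newcommand{\tok}{{\bullet}}
\newcommand{\mA}{{\triangleright}}
\newcommand{\mB}{{\triangleleft}}
\newcommand{\mk}{{\diamond}}

\title{\LARGE \bf Recoverability of the State and Sparse Inputs of a Linear System by $\ell_1$-Minimization Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Observability and strong observability of a linear dynamical system (LDS) are settled by finite tests on its matrices. For sparse inputs, Poe, Mallada and Vidal characterized when $\ell_1$-minimization recovers both the initial state and the input over a given horizon, and proposed to develop a corresponding theory of strong observability and recovery with delay. We prove that such a theory admits no finite test. We show that (1) it is undecidable whether $\ell_1$-minimization succeeds at some horizon, even for finite impulse response systems of fixed dimensions on which the sparse problem is well posed, (2) the question stays undecidable if any delay, or any separable convex penalty, is allowed, and (3) the recovery regions of rational affine families of systems are exactly the computably open sets. We also show that, in suitable fixed dimensions, every semialgebraic condition misclassifies a Gaussian random system with positive probability.
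\end{abstract}

\section{INTRODUCTION}

The basic recovery questions of linear systems theory have finite answers. If the initial state can be determined from some number of outputs, the Cayley--Hamilton theorem shows that $n$ outputs suffice, where $n$ is the state dimension. When the inputs are unknown, the relevant property is \textit{strong observability}, which is again decided by a rank test \cite{hautus}.

Sparsity of the inputs makes recovery possible with fewer outputs than inputs. In the static setting, $\ell_1$-minimization recovers all sparse vectors exactly when the \textit{nullspace property} (NUP) holds \cite{cdd}. This condition is NP-hard to check \cite{tp}, but it is decidable. Consider now an LDS $\Sigma=(A,\Psi,C)$,
\begin{equation}\label{eq:sys}
x_{k+1}=Ax_k+\Psi u_k,\qquad y_k=Cx_k,
\end{equation}
with $x_k\in\RR^n$, $u_k\in\RR^m$ and $y_k\in\RR^p$. Sefati, Cowan and Vidal \cite{sefati} proposed to recover an arbitrary $x_0$ together with sparse $u_0,\dots,u_{N-1}$ by minimizing $\sum_k\|u_k\|_1$. Further guarantees and algorithms appear in \cite{kafashan,chakraborty}, and \cite{survey} surveys the area.

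The work closest to ours is that of Poe, Mallada and Vidal \cite{pmv}. They proved that success at a given horizon $N$ is equivalent to a nullspace property of a matrix whose size grows with $N$. They also gave one necessary and one sufficient condition that do not involve $N$, with a gap between the two. As future work they proposed necessary and sufficient $\ell_1$ conditions for strong observability and for recovery with delay. Their later paper \cite{pmv2} shows that left invertibility with sparse inputs, which concerns uniqueness alone, is characterized by computable subspace arrangements. One would hope for a similar test for $\ell_1$-minimization.

We show that there is none. Our contributions are the following.
\begin{enumerate}
\item For every computably open $\Theta\subseteq[0,1]^d$ we construct an affine family of systems $\Sigma_\theta$ with this dichotomy (Theorem~\ref{thm:main}). If $\theta\in\Theta$, then $\ell_1$-minimization is exact at all long horizons. Otherwise, at every horizon, some sparse input is reconstructed with relative error at least $1$ \emph{at every time step}, and every separable convex penalty fails as well. No other sets $\Theta$ can occur.
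\item Recoverability is therefore undecidable in fixed dimensions, with or without weights or delay, and the required horizon has no computable bound (Corollary~\ref{cor:undec}). The systems involved have $A^2=0$, have unique sparse solutions at every horizon, and satisfy the necessary condition of \cite{pmv}.
\item No finite combination of rank, eigenvalue, matrix inequality and nullspace conditions characterizes recoverability, even if it may err on a set of systems of measure zero (Theorem~\ref{thm:generic}).
\end{enumerate}

To our knowledge, no nullspace property was previously known to be undecidable. The noncomputability results of \cite{bhv} concern a different task, namely approximating minimizers from inexact data. Our data are exact, and each individual linear program is easy to solve.

Several ideas in the proof come from elsewhere. Mortality is undecidable for Turing machines \cite{hooper} and, through the encoding of tapes by real numbers \cite{moore}, for piecewise affine maps \cite{bbkpt}. Section~\ref{sec:machines} proves a version with a real parameter. It follows Hooper's recursive strategy, in a form inspired by the reversible machines of \cite{ko,smart}, and reads the parameter through Beatty sequences as in \cite{kari}. Representing a union of polytopes by separate convex weights is standard in disjunctive programming \cite{balas}. Uncomputable phase diagrams are known in many-body physics \cite{bcw}. The main new step is Section~\ref{sec:embed}, where the $\ell_1$ norm is made to enforce nonlinear dynamics on the zero-output trajectories of a linear system.

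\section{PRELIMINARIES}

\subsection{Notation}
We write $[q]=\{1,\dots,q\}$, and $\|h\|_0$ for the number of nonzero entries of $h$. The \textit{margin} of $h$ at sparsity $s$ is
\[
\varphi_s(h):=\|h\|_1-2\max_{|S|\le s}\|h_S\|_1 .
\]
A matrix satisfies the $s$-NUP if $\varphi_s(h)>0$ for every nonzero $h$ in its kernel. An input $U=(u_0,\dots,u_{N-1})$ is \textit{sparse} if $\|u_k\|_0\le s$ for all $k$.

\subsection{Joint Recovery}
For $N\ge1$, stack the outputs $y_0,\dots,y_N$ of \eqref{eq:sys} as $Y_N=\OO_Nx_0+\Gamma_NU$. The program of \cite{sefati,pmv} is
\begin{equation}
\min_{x_0,U}\|U\|_1\ \text{ s.t. }\ Y_N=\OO_Nx_0+\Gamma_NU. \tag{$D_1$}\label{D1}
\end{equation}
A \textit{separable convex penalty} is a function $R(U)=\sum_{k,\omega}\rho_{k,\omega}(u_{k,\omega})$, where $\omega$ ranges over the input channels and each $\rho_{k,\omega}:\RR\to\RR$ is convex. Examples are all weighted $\ell_1$ norms and elastic nets.

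\begin{definition}
A penalty $R$ \textit{recovers at horizon $N$} if every $(x_0,U)$ with $U$ sparse is the unique minimizer of $R$ among the pairs with the same output. The horizon $N$ is \textit{good} if the $\ell_1$ norm recovers at $N$. The system is \textit{jointly injective} at $N$ if distinct pairs with sparse inputs have distinct outputs.
\end{definition}

Goodness of $N$ is the joint $\Delta_s^N$-recoverability of \cite{pmv}, and the existence of a good horizon is the $\ell_1$ counterpart of strong observability. Call $(x_0,H)$, with $H=(h_0,\dots,h_{N-1})$, a \textit{null trajectory} if $\OO_Nx_0+\Gamma_NH=0$. For sparse $U$, the triangle inequality gives
\begin{equation}\label{eq:tri}
\|U+H\|_1-\|U\|_1\ge\textstyle\sum_k\varphi_s(h_k),
\end{equation}
with equality when $-u_k$ consists of the $s$ largest entries of $h_k$ in modulus. This yields \cite[Thm.~2]{pmv} in the following form.

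\begin{proposition}\label{prop:nup}
The horizon $N$ is good if and only if $\sum_k\varphi_s(h_k)>0$ for every nonzero null trajectory of horizon $N$.
\end{proposition}

The necessary condition of \cite{pmv} is the $s$-NUP for $C\Psi$. When $\ker\OO_1=0$, its sufficient condition says that $N=1$ is good.

\subsection{Relations and Computably Open Sets}
\begin{definition}
A \textit{polyhedral relation} is a nonempty finite union $\PP=\bigcup_{i\in I}P_i$ of rational polytopes in $\RR^d\times\RR^e\times\RR^e$. A \textit{$\theta$-run} of length $N$ is a sequence $z_0,\dots,z_N$ with $(\theta,z_k,z_{k+1})\in\PP$ for all $k<N$.
\end{definition}

\begin{definition}
A set $\Theta\subseteq[0,1]^d$ is \textit{computably open} if $\Theta=[0,1]^d\cap\bigcup_{j\ge1}B_j$ for a computable sequence of (possibly empty) rational open boxes $B_j$.
\end{definition}

A set is \textit{semialgebraic} if it is defined by a finite Boolean combination of polynomial inequalities. By the Tarski--Seidenberg theorem \cite{bpr}, quantifying over real variables preserves this class, and sentences of this kind with rational coefficients are decidable.

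\section{EMBEDDING POLYHEDRAL RELATIONS IN JOINT RECOVERY}\label{sec:embed}

Fix a polyhedral relation $\PP$. We will build a system whose null trajectories are chains of signed combinations of vertices of $\PP$. Their margin will measure how far they are from being runs.

\subsection{Weights and Their Defect}
Append two coordinates to each polytope, and list the vertices of $P_i\times[0,1]^2$ as $w_j$, $j\in J_i$. Let $J$ be the disjoint union of the $J_i$. By repeating vertices we may assume $|J|>d+2e+4$. Define linear functions of $t\in\RR^J$ by
\begin{gather*}
a(t)=\sum_{j\in J}t_j,\qquad \sigma_i(t)=\sum_{j\in J_i}t_j,\\
\big(\vartheta(t),z(t),z'(t),b(t),b'(t)\big)=\sum_{j\in J}t_jw_j .
\end{gather*}
The \textit{defect} of $t$ is
\[
\chi(t):=\min_{i\in I}\Big(\|t\|_1+\sum_{i'\ne i}|\sigma_{i'}(t)|-|\sigma_i(t)|\Big).
\]
It is even, positively homogeneous and $2$-Lipschitz for $\|\cdot\|_1$. Since $|\sigma_i|\le|a|+\sum_{i'\ne i}|\sigma_{i'}|$,
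\begin{equation}\label{eq:defect}
\chi(t)\ge\|t\|_1-|a(t)|\ge0 .
\end{equation}
If $a(t)=1$ and $\chi(t)=0$, then $t\ge0$ by \eqref{eq:defect}, and $0=\chi(t)=2-2\max_i\sigma_i(t)$. Thus $t$ is a vector of convex weights on a single $J_i$.

Put $L=|I|+4|J|$ and $\delta=1/(64L)$. Define $\gamma_j\in[-\delta,\delta]$ by the identity $\sum_j\gamma_jt_j=\delta(b'(t)-b(t))$. Let $Ft\in\RR^L$ consist of the \textit{heads} $\sigma_i(t)$, $i\in I$, and four copies of each \textit{tail} $(1+\gamma_j)t_j/4$, $j\in J$.

\begin{lemma}\label{lem:F}
For all $t$, $\varphi_1(Ft)\ge\chi(t)/8+\sum_j\gamma_j|t_j|$. If $t\neq0$, then $\|Ft\|_0\ge5$.
\end{lemma}
\begin{proof}
If a head has the largest modulus, then $\varphi_1(Ft)=\chi(t)+\sum_j\gamma_j|t_j|$. Otherwise, twice the largest modulus is at most half the $\ell_1$ norm of the tails, so
\[
\varphi_1(Ft)\ge\tfrac{1-\delta}{2}\|t\|_1\ge(\tfrac14+\delta)\|t\|_1 .
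\]
This suffices because $\chi(t)\le2\|t\|_1$. Finally, a single nonzero $t_j$ gives four nonzero tails and a nonzero head, and two or more give at least eight nonzero tails.
\end{proof}

\subsection{Symmetrization}
A weighted norm could treat heads and tails differently. To prevent this, we superpose many copies of $\RR^L$ so that every input channel plays every role.

Let $q=40L^3+1$. Let $\Omega$ be the set of pairs $(\pi,\varepsilon)$ with $\pi:[L]\to[q]$ injective and $\varepsilon\in\{\pm1\}^L$. Put $m=|\Omega|$ and $s=m/q$. For $f=(f^1,\dots,f^q)\in(\RR^L)^q$, define $Gf\in\RR^\Omega$ by
\[
(Gf)_{\pi,\varepsilon}=\sum_{l\in[L]}\varepsilon_l\,f^{\pi(l)}_l .
\]
Each set $\Omega_{r,l}=\{(\pi,\varepsilon):\pi(l)=r\}$ has $s$ elements. For fixed $r$ these sets are disjoint, and for fixed $l$ they partition $\Omega$.

\begin{lemma}\label{lem:G}
Let $\beta_r=\sum_{r'\ne r}\|f^{r'}\|_1$. For every $r$,
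\begin{align}
\|Gf\|_0&\ge\tfrac s2\|f^r\|_0,\label{eq:G0}\\
\|Gf\|_1&\ge s\big(\|f^r\|_1+\beta_r/(2L)\big).\label{eq:G1}
\end{align}
If $f^r$ contains an entry of $f$ of largest modulus, then
\begin{equation}\label{eq:G2}
\varphi_s(Gf)\ge s\big(\varphi_1(f^r)+\beta_r/(4L)\big).
\end{equation}
\end{lemma}
\begin{proof}
If $f^r_l\ne0$, flipping $\varepsilon_l$ changes the value of $Gf$ at each point of $\Omega_{r,l}$. So $Gf$ is nonzero on at least half of that set, which gives \eqref{eq:G0}.

Let $X$ be a uniformly random entry of $Gf$, and let $c_l=|f^{\pi(l)}_l|$. Then $\|Gf\|_1=sq\,\EE|X|$, and Jensen's inequality gives $\EE(|X|\mid\pi)\ge\max_lc_l$. The disjoint events $\pi(l)=r$ therefore contribute at least $\|f^r\|_1$ to $q\,\EE|X|$. Their complement has probability $(q-L)/q$, and on it each $\pi(l)$ is uniform on $[q]\setminus\{r\}$. Bounding the maximum below by the average, the complement contributes at least $\frac{(q-L)\beta_r}{(q-1)L}\ge\frac{\beta_r}{2L}$. This proves \eqref{eq:G1}.

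For \eqref{eq:G2}, assume $\alpha:=\|f\|_\infty>0$ and let $|S|\le s$. By \eqref{eq:G1}, it is enough to show that
\begin{equation}\label{eq:top}
2\|(Gf)_S\|_1/s\le2\alpha+\beta_r/(4L).
\end{equation}
If $\beta_r\ge8L^2\alpha$, this follows from $|X|\le L\alpha$. Suppose instead that $\beta_r<8L^2\alpha$. The left side of \eqref{eq:top} is at most $2\alpha+2q\,\EE(|X|-\alpha)_+$. Bonferroni's inequality, for independent events of probabilities $c_l/\alpha$, gives
\[
\textstyle\sum_lc_l-\alpha\le\alpha^{-1}\sum_{l<l'}c_lc_{l'}.
\]
For $l\ne l'$, the pair $(\pi(l),\pi(l'))$ is uniform on the ordered pairs of distinct elements of $[q]$. Hence
\begin{align*}
2q\,\EE(|X|-\alpha)_+&\le\frac{\sum_{r'\ne r''}\|f^{r'}\|_1\|f^{r''}\|_1}{\alpha(q-1)}\\
&\le\frac{\beta_r(2L\alpha+\beta_r)}{40L^3\alpha}\le\frac{\beta_r}{4L},
\end{align*}
which proves \eqref{eq:top}.
\end{proof}

For $\tau=(t^1,\dots,t^q)\in(\RR^J)^q$, define
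\begin{gather*}
E\tau=G(Ft^1,\dots,Ft^q),\qquad\bar\tau=\textstyle\sum_rt^r,\\
\mu(\tau)=\min_r\textstyle\sum_{r'\ne r}\|t^{r'}\|_1 .
\end{gather*}

\begin{lemma}\label{lem:E}
If $\tau\ne0$, then $\|E\tau\|_0>2s$. If $t=\bar\tau$ satisfies $a(t)\ge0$, then
\[
\varphi_s(E\tau)\ge s\delta\big(2\chi(t)+\mu(\tau)+b'(t)-b(t)\big).
\]
\end{lemma}
\begin{proof}
The first claim follows from Lemma~\ref{lem:F} and \eqref{eq:G0}. For the second, take $r$ as in \eqref{eq:G2} and put $\mu_r=\sum_{r'\ne r}\|t^{r'}\|_1$. Then $\mu_r\ge\mu(\tau)$, $\|t-t^r\|_1\le\mu_r$ and $\beta_r\ge\mu_r/2$. Lemmas~\ref{lem:F} and~\ref{lem:G} give
\[
\varphi_s(E\tau)/s\ge\chi(t^r)/8+\textstyle\sum_j\gamma_j|t^r_j|+8\delta\mu_r .
\]
The first term is at least $3\delta\chi(t^r)\ge3\delta\chi(t)-6\delta\mu_r$. By \eqref{eq:defect}, the second satisfies
\begin{align*}
\textstyle\sum_j\gamma_j|t_j^r|&\ge\textstyle\sum_j\gamma_jt_j-\delta(\|t\|_1-a(t))-\delta\mu_r\\
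&\ge\delta\big(b'(t)-b(t)-\chi(t)-\mu_r\big).
\end{align*}
Adding the three terms gives the claim.
\end{proof}

\subsection{The System}
The map $E$ is rational and injective. Choose a rational matrix $Q$ of full row rank with $\ker Q=\img E$, and a rational matrix $T$ with $TE\tau=\bar\tau$ for all $\tau$. The system $\Sigma_\theta$ has state $x=(\xi,y)$, where $\xi=(\xi^a,\xi^z,\xi^b)\in\RR\times\RR^e\times\RR$. Its output is $y$, and its dynamics are
\begin{equation}\label{eq:def}
\begin{aligned}
\xi_{k+1}&=(a,z',b')(Tu_k),\\
y_{k+1}&=\begin{bmatrix}Qu_k\\(a,z,b)(Tu_k)-\xi_k\\ \vartheta(Tu_k)-\xi^a_k\,\theta\end{bmatrix}.
\end{aligned}
\end{equation}
Only $A$ depends on $\theta$, and it does so affinely. The state dimension is $n=m-q|J|+d+2e+4<m$.

The null trajectories can be read off from \eqref{eq:def}. They are exactly the pairs with $h_k=E\tau_k$ and $x_0=((a,z,b)(t_0),0)$, where the vectors $t_k=\bar\tau_k$ satisfy, for some number $a$,
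\begin{gather}
a(t_k)=a,\quad\vartheta(t_k)=a\theta,\quad z(t_{k+1})=z'(t_k),\label{eq:chain}\\
b(t_{k+1})=b'(t_k)\label{eq:b}
\end{gather}
whenever the indices lie in $\{0,\dots,N-1\}$. We call $a$ the \textit{amplitude} of the trajectory.

\begin{lemma}\label{lem:sum}
Every null trajectory of $\Sigma_\theta$ satisfies
\[
\sum_k\varphi_s(h_k)\ge s\delta\Big(\sum_k\big(\chi(t_k)+\mu(\tau_k)\big)-|a|\Big).
\]
The right side is positive if the trajectory is nonzero and $a=0$.
\end{lemma}
\begin{proof}
Both sides are even, so assume $a\ge0$ and sum Lemma~\ref{lem:E} over $k$. By \eqref{eq:b}, the terms $b'-b$ add up to $b'(t_{N-1})-b(t_0)$. By \eqref{eq:defect}, the negative entries of $t_k$ have total modulus at most $\chi(t_k)/2$. The coefficients of $b$ and $b'$ lie in $[0,1]$, so
\[
b'(t_{N-1})\ge-\chi(t_{N-1})/2,\qquad b(t_0)\le a+\chi(t_0)/2 .
\]
The inequality follows. If $a=0$ and the right side vanishes, then $\mu(\tau_k)=0$, and $\bar\tau_k=0$ by \eqref{eq:defect}. Hence every $\tau_k$ is zero, and so is $x_0$.
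\end{proof}

\begin{theorem}[Embedding]\label{thm:embed}
For every $\theta\in\RR^d$, the system $\Sigma_\theta$ has the following properties at sparsity $s$.
\begin{enumerate}
\item $A^2=0$, the matrix $C\Psi$ satisfies the $s$-NUP, and $\Sigma_\theta$ is jointly injective at every horizon. If $x_0$ is known, $\ell_1$-minimization recovers all sparse inputs at every horizon.
\item If the $\theta$-runs have bounded length, then all sufficiently large horizons are good.
\item If a $\theta$-run of length $N$ exists, then there is a sparse $U$ such that every solution $(\hat x_0,\hat U)$ of \eqref{D1} for the output of $(0,U)$ has $\hat x_0\ne0$ and
\[
\|\hat u_k-u_k\|_1\ge\|u_k\|_1>0\quad\text{for all }k<N.
\]
\item If a $\theta$-run of length $N$ exists, then no separable convex penalty recovers at horizon $N$.
\end{enumerate}
\end{theorem}
\begin{proof}
1) The matrix $A$ reads only $\xi$ and writes only $y$, so $A^2=0$. A null trajectory with $\|h_k\|_0\le2s$ for all $k$ is zero by Lemma~\ref{lem:E}, which gives joint injectivity. A nonzero null trajectory with $x_0=0$ has amplitude zero, so its total margin is positive by Lemma~\ref{lem:sum}. By \eqref{eq:tri}, this gives recovery when $x_0$ is known. The case $N=1$ is the $s$-NUP for $C\Psi$.

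2) Suppose there is no $\theta$-run of length $N_0$. Consider the closed set of sequences $t_0,\dots,t_{N_0-1}$ that satisfy \eqref{eq:chain} with $a=1$. On this set, $\sum_k\chi(t_k)$ is continuous, and it is coercive by \eqref{eq:defect}. If it vanished, each $t_k$ would consist of convex weights on one polytope, so that $(\theta,z(t_k),z'(t_k))\in\PP$. This would be a run of length $N_0$. The sum is therefore bounded below by some $\eta>0$.

By homogeneity, every sequence of length $N$ satisfying \eqref{eq:chain} has
\begin{equation}\label{eq:eta}
\textstyle\sum_k\chi(t_k)\ge|a|\,\eta\lfloor N/N_0\rfloor .
\end{equation}
By Lemma~\ref{lem:sum} and Proposition~\ref{prop:nup}, $N$ is good whenever $\eta\lfloor N/N_0\rfloor>1$.

3) Let $z_0,\dots,z_N$ be a $\theta$-run, and put $b_k=1-k/N$. Represent $(\theta,z_k,z_{k+1},b_k,b_{k+1})$ by convex weights $t_k$ on some $J_{i_k}$. In $f_k=Ft_k$, the head $i_k$ equals $1$ and the other heads vanish. The tails are nonnegative and sum to $1-\delta/N$.

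For $r\in[q]$, place $t_k$ in block $r$ of $\tau_k$ and zeros in the other blocks. This gives a null trajectory $(x_0,H^r)$ in which the entries of $h^r_k$ are $\pm f_{k,l}$ on $\Omega_{r,l}$ and zero outside these sets. Let $u^r_k$ be the restriction of $h^r_k$ to $\Omega_{r,i_k}$, and let $V^r=U^r-H^r$. Then $U^r$ is sparse, the pairs $(0,U^r)$ and $(-x_0,V^r)$ have the same output, and
\[
\|u^r_k\|_1=s,\qquad\|V^r\|_1=\|U^r\|_1-s\delta .
\]

Take $U=U^1$. For any solution of \eqref{D1}, the difference $(\hat x_0,\hat U-U)$ is a null trajectory. Write its inputs as $E\hat\tau_k$ and its amplitude as $\hat a$. By \eqref{eq:tri} and Lemma~\ref{lem:sum},
\[
-s\delta\ge\|\hat U\|_1-\|U\|_1\ge s\delta\big(\textstyle\sum_k\mu(\hat\tau_k)-|\hat a|\big).
\]
Thus $|\hat a|\ge1+\mu(\hat\tau_k)$ for every $k$, and in particular $\hat x_0\ne0$. If $r$ attains the minimum defining $\mu(\hat\tau_k)$, then block $r$ of $\hat\tau_k$ satisfies $|a(\hat t^{\,r}_k)|\ge1$. Its heads alone give $\|F\hat t^{\,r}_k\|_1\ge1$. Now \eqref{eq:G1} gives $\|\hat u_k-u_k\|_1\ge s$.

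4) Let $R$ be a separable convex penalty. Subtracting constants, assume $\rho_{k,\omega}(0)=0$. The function $\bar\rho_{k,\omega}(c)=\rho_{k,\omega}(c)+\rho_{k,\omega}(-c)$ is convex and nonnegative, and $\bar\rho_{k,\omega}(c)\le c\,\bar\rho_{k,\omega}(1)$ for $c\in[0,1]$. Put $W=\sum_{k,\omega}\bar\rho_{k,\omega}(1)\ge0$. For each $l$ the sets $\Omega_{r,l}$ partition $\Omega$, so
\begin{align*}
\sum_r\big(R(U^r)+R(-U^r)\big)&=W,\\
\sum_r\big(R(V^r)+R(-V^r)\big)&=\sum_{k,\omega}\sum_{l\ne i_k}\bar\rho_{k,\omega}(f_{k,l})\\
&\le(1-\delta/N)W .
\end{align*}
Hence $R(\pm V^r)\le R(\pm U^r)$ for some $r$ and one choice of sign. The corresponding pair $(0,\pm U^r)$ is not the unique minimizer.
\end{proof}

The large value of $s$ is needed only for part 4. For any prescribed $s\ge1$, we may take $q=1$ and let $G$ repeat each entry $s$ times. Lemma~\ref{lem:G} is then immediate, and parts 1--3 hold with the same proofs.

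\section{RELATIONS WITH PRESCRIBED RUNS}\label{sec:machines}

We now construct a relation whose $\theta$-runs have bounded length exactly when $\theta\in\Theta$. The difficulty is that a run may start anywhere, just as the initial state in \eqref{D1} is free. We must force every infinite run to contain long, correctly initialized computations. Throughout, $\theta\in[0,1]^d$.

\subsection{Machines}
A \textit{machine} has a finite control, registers $r_1,\dots,r_d\in[0,1]$, and finitely many stacks. Each stack holds an infinite word over a finite alphabet, written top first. The instructions are:
\begin{itemize}
\item push a given symbol, or pop a given symbol if it is on top;
\item swap two stacks that have the same alphabet;
\item for a given $c\in\{0,1\}$, add $\theta_i-c$ to $r_i$ or subtract it, if the result lies in $[0,1]$.
\end{itemize}
The inverse of an instruction is again an instruction. The machine has finitely many transitions between control states, each labeled by a finite sequence of instructions. A transition can be taken only if all of its instructions can be carried out. Machines may be nondeterministic, and their runs may begin in any configuration.

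\begin{lemma}\label{lem:enc}
From a machine with at least one executable transition one can compute a polyhedral relation, with nonnegative coordinates, such that for every $\theta$:
\begin{enumerate}
\item each machine run gives a $\theta$-run of the same length;
\item if there are $\theta$-runs of every length, then the machine has an infinite run.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $z$ list the control state as a nonnegative integer, the registers, and one number $\zeta\in[0,1]$ per stack. For an alphabet $\{0,\dots,K-1\}$, the contractions $g_c(\zeta)=(2c+\zeta)/(2K)$ map $[0,1]$ onto disjoint subintervals of $[0,1]$. Represent pushing $c$ by $g_c$ and popping $c$ by $g_c^{-1}$. Require all stack and register values to lie in $[0,1]$ before and after each instruction. Each transition then defines a rational polytope of triples $(\theta,z,z')$. Encoding the word $c_0c_1\cdots$ by $\lim_jg_{c_0}\circ\dots\circ g_{c_j}(0)$ proves 1.

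For 2, the relation is compact, so a diagonal argument gives an infinite $\theta$-run. Decode $\zeta\in[0,1]$ as follows. While $\zeta$ lies in some $g_c([0,1])$, output $c$ and replace $\zeta$ by $g_c^{-1}(\zeta)$. If this process stops, pad the output with zeros. The decoding of $g_c(\zeta)$ is $c$ followed by the decoding of $\zeta$. Decoding therefore sends $\theta$-runs to machine runs.
\end{proof}

\subsection{A Tester}
Let $\Theta$ be given by boxes $B_1,B_2,\dots$. The machine $\mathsf M$ simulates a Turing machine on two work stacks, treating a symbol $\#$ as the bottom of each. In stage $j=1,2,\dots$ it adds $\theta_i-c$ to each $r_i$, choosing the carry $c\in\{0,1\}$ nondeterministically. At least one choice is always allowed. It stores the total $c_i$ of the carries used so far on $r_i$, and halts if the box
\[
\textstyle\prod_i\big[(c_i-1)/j,\ (c_i+1)/j\big]
\]
lies in one of $B_1,\dots,B_j$. This box contains $\theta$, because $j\theta_i-c_i$ is the net change of $r_i$ and so lies in $[-1,1]$.

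Call a configuration \textit{fresh} if the control is in its start state and both work stacks have $\#$ on top. The registers and the deeper symbols are arbitrary. Then:
\begin{itemize}
\item[(M1)] If $\theta\in\Theta$, the runs of $\mathsf M$ from fresh configurations have bounded length.
\item[(M2)] If $\theta\notin\Theta$, every finite run of $\mathsf M$ from a fresh configuration can be extended.
\end{itemize}
For (M1), the boxes shrink to $\theta$, so $\mathsf M$ halts by a stage that depends only on $\theta$. Only finitely many carry sequences occur up to that stage, and they determine the length of the run. For (M2), the halting test never succeeds.

\subsection{A Scheduler}
Add a history stack to $\mathsf M$, and call the resulting configuration the \textit{data}. We use four operations on the data:
\begin{itemize}
\item \textsf{step}: take a transition of $\mathsf M$ and push its name on the history;
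\item \textsf{undo}: pop a transition name and reverse that transition;
\item \textsf{open}: push the control state of $\mathsf M$ on the history, reset the control to the start state, and push $\#$ on both work stacks;
\item \textsf{close}: the inverse of \textsf{open}.
\end{itemize}
The machine $\mathsf M'$ consists of the data and a \textit{scheduler}. The scheduler has a phase, $\out$ or $\back$, and two stacks over the alphabet $\{\tok,\mA,\mB\}$. We call $\tok$ a token, and write $\mk$ for either of the markers $\mA,\mB$. The transitions of $\mathsf M'$ are
\[
\begin{array}{lll}
1.&(\out,\tok X,Z)\to(\out,Z,\mA X)&\textsf{step, open}\\
2.&(\out,\mk X,Z)\to(\back,\mk X,Z)&\\
3.&(\back,X,\tok Z)\to(\out,Z,\mB X)&\textsf{undo, open}\\
4.&(\back,X,\mA Z)\to(\out,Z,\tok X)&\textsf{close}\\
5.&(\back,X,\mB Z)\to(\back,\tok Z,X)&\textsf{close}.
\end{array}
\]
If we ignore the data, exactly one rule applies to each scheduler configuration. Let $|X|\in\mathbb N\cup\{\infty\}$ be the number of leading tokens of $X$. A use of rule 1 or 3 is a \textit{call} of \textit{size} $|Z|$. Define sequences of operations recursively by
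\begin{align*}
\mathsf K_j&=\textsf{open}\ \mathsf W_j\ \textsf{close},\\
\mathsf W_j&=(\textsf{step}\ \mathsf K_0)\cdots(\textsf{step}\ \mathsf K_{j-1})\\
&\qquad(\textsf{undo}\ \mathsf K_{j-1})\cdots(\textsf{undo}\ \mathsf K_0),
\end{align*}
where $\mathsf W_0$ is empty. We write $\Rightarrow$ for a finite sequence of scheduler moves.

\begin{lemma}\label{lem:call}
If $|Z|=j<\infty$, then for every $X$,
\begin{align}
(\out,Z,\mk X)&\Rightarrow(\back,Z,\mk X),\label{eq:s1}\\
(\out,\tok X,Z)&\Rightarrow(\out,X,\tok Z),\label{eq:s2}\\
(\back,X,\tok Z)&\Rightarrow(\back,\tok X,Z).\label{eq:s3}
\end{align}
The operations issued are $\mathsf W_j$, $\textsf{step}\ \mathsf K_j$ and $\textsf{undo}\ \mathsf K_j$, respectively.
\end{lemma}
\begin{proof}
We use induction on $j$. For \eqref{eq:s1}, move the $j$ tokens to the second stack by \eqref{eq:s2} with sizes $0,\dots,j-1$. Then apply rule 2, and move them back by \eqref{eq:s3} with sizes $j-1,\dots,0$. For \eqref{eq:s2}, apply rule 1, then \eqref{eq:s1}, then rule 4. For \eqref{eq:s3}, apply rule 3, then \eqref{eq:s1}, then rule 5.
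\end{proof}

\begin{lemma}\label{lem:large}
Every infinite trajectory of the scheduler contains calls of arbitrarily large finite size.
\end{lemma}
\begin{proof}
By \eqref{eq:s2}, a call of infinite size is followed by calls of sizes $0,1,2,\dots$. So suppose, for a contradiction, that all calls have size at most $K<\infty$. Call $(\back,X,Z)$ \textit{closing} if $|Z|=0$, and call $|X|$ its \textit{height}.

Any $(\back,X,Z)$ on the trajectory has $|Z|\le K+1$, since otherwise the next call is too large. By \eqref{eq:s3}, it leads to a closing configuration of height $|X|+|Z|$. From any $(\out,X,Z)$, the transfers \eqref{eq:s2} have increasing sizes, so they must stop. Rule 2 then gives a $\back$ configuration with at least $|Z|$ leading tokens on its second stack. Thus again $|Z|\le K+1$, and we reach a closing configuration of height at least $|Z|$.

Now consider a closing configuration of height $i$. Rule 4 leads to an $\out$ configuration with $i+1$ leading tokens on the second stack. Rule 5 leads to a $\back$ configuration with $i$ leading tokens on the second stack and at least one on the first. In both cases $i\le K+1$, and a later closing configuration has height at least $i+1$. Repeating this argument gives a contradiction.
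\end{proof}

\begin{theorem}[Prescribed Runs]\label{thm:runs}
From a computably open $\Theta\subseteq[0,1]^d$ one can compute a polyhedral relation such that, for $\theta\in[0,1]^d$, the $\theta$-runs have bounded length if and only if $\theta\in\Theta$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:enc} to $\mathsf M'$. We claim that every completed execution of $\mathsf K_j$ restores the data. By induction the inner blocks do so. Each \textsf{undo} therefore reverses the matching \textsf{step}, and \textsf{close} reverses \textsf{open}, which proves the claim. It follows that the $j$ outermost steps of $\mathsf K_j$ form a run of $\mathsf M$ from a fresh configuration.

Let $\theta\in\Theta$. By Lemmas~\ref{lem:call} and~\ref{lem:large}, an infinite run of $\mathsf M'$ would complete $\mathsf K_j$ for arbitrarily large $j$, contradicting (M1). By Lemma~\ref{lem:enc}, the $\theta$-runs have bounded length.

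Let $\theta\notin\Theta$. Then $\mathsf K_j$ can be executed from any data, by induction on $j$. Indeed, \textsf{open} is always possible, the outermost steps are possible by (M2), and each \textsf{undo} or \textsf{close} reverses an earlier operation. Starting from fresh data and the left side of \eqref{eq:s1}, we obtain a run of length at least $j$ for every $j$.
\end{proof}

\section{THE LIMITS OF CONDITIONS FOR JOINT RECOVERY}

Fix the dimensions and the sparsity, and let $\GG_N$ be the set of systems for which $N$ is good. Let $\GG=\bigcup_N\GG_N$, and let $\GG^\infty$ be the set of systems for which all sufficiently large horizons are good.

\begin{lemma}\label{lem:open}
The sets $\GG$ and $\GG^\infty$ are open. For any family of systems that is affine in $\theta$ with rational coefficients, their preimages in $[0,1]^d$ are computably open.
\end{lemma}
\begin{proof}
By Proposition~\ref{prop:nup}, $\Sigma\notin\GG_N$ exactly when $\Sigma$ has a null trajectory of unit norm and nonpositive total margin. Since the unit sphere is compact, $\GG_N$ is open. By Tarski--Seidenberg it is semialgebraic, and we can list the rational open boxes contained in its preimage.

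A null trajectory of horizon $N+N'$ splits into null trajectories of horizons $N$ and $N'$, so $\GG_N\cap\GG_{N'}\subseteq\GG_{N+N'}$. Every large integer is a sum of copies of $N$ and $N+1$. Hence $\GG^\infty=\bigcup_N(\GG_N\cap\GG_{N+1})$, and both claims follow.
\end{proof}

\subsection{Recovery Regions and Undecidability}
We can now state the main result.

\begin{theorem}[Recovery Regions]\label{thm:main}
From a computably open $\Theta\subseteq[0,1]^d$ one can compute a sparsity $s$ and a rational affine family $\Sigma_\theta=(A(\theta),\Psi,C)$ such that, for every $\theta\in[0,1]^d$:
\begin{enumerate}
\item $A(\theta)^2=0$, the matrix $C\Psi$ satisfies the $s$-NUP, and $\Sigma_\theta$ is jointly injective at every horizon.
\item If $\theta\in\Theta$, then \eqref{D1} recovers every initial state and sparse input at all sufficiently large horizons.
\item If $\theta\notin\Theta$, then at every horizon there is a sparse input on which every solution of \eqref{D1} has relative error at least $1$ at every time step. Moreover, no separable convex penalty recovers at any horizon.
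\end{enumerate}
Conversely, for every rational affine family, the sets of $\theta\in[0,1]^d$ with $\Sigma_\theta\in\GG$ and with $\Sigma_\theta\in\GG^\infty$ are computably open.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:embed} to the relation of Theorem~\ref{thm:runs}. The converse is Lemma~\ref{lem:open}.
\end{proof}

Rule 2 provides a run of length one for every $\theta$. The whole family therefore lies in the gap between the necessary and the sufficient condition of \cite{pmv}. By part 1 of Theorem~\ref{thm:embed}, its failures are caused entirely by the unknown initial state.

\begin{corollary}[Undecidability]\label{cor:undec}
There are a fixed $s$ and fixed rational matrices $A_0,A_1,\Psi,C$ such that, for the system $(A_0+A_1/j,\Psi,C)$ with $j\ge1$, each of the following is equivalent to the halting of the $j$th Turing machine on empty input:
\begin{enumerate}
\item some horizon is good;
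\item all sufficiently large horizons are good;
\item for some $N$ and some $k<N$, \eqref{D1} returns the correct $u_k$ for all initial states and sparse inputs;
\item some separable convex penalty recovers at some horizon.
\end{enumerate}
All four properties are thus undecidable. The least good horizon, when it exists, is not bounded by any computable function of $j$. For properties 1--3, any $s\ge1$ may be prescribed.
\end{corollary}
\begin{proof}
Let $\Theta$ be the part of $[0,1]$ covered by the disjoint intervals $(\frac{2}{2j+1},\frac{2}{2j-1})$ for which machine $j$ halts. This set is computably open, and it contains $1/j$ exactly when machine $j$ halts. Apply Theorem~\ref{thm:main}. Goodness of a given horizon is decidable, so a computable bound on the horizon would decide halting. The last claim follows from the remark after Theorem~\ref{thm:embed}.
\end{proof}

Property 3 asks for only one correct input vector, so allowing a delay or discarding an initial transient does not restore decidability. Phase diagrams drawn by sampling parameters can also be misleading, however long the horizon.

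\begin{corollary}
For every $\epsilon>0$ there is a rational affine family with $\Sigma_\theta\in\GG^\infty$ for every rational $\theta\in[0,1]$, although for uniformly random $\theta\in[0,1]$ no horizon is good with probability at least $1-\epsilon$.
\end{corollary}
\begin{proof}
Take $\epsilon$ rational, cover the $j$th rational number by a rational open interval of length $2^{-j}\epsilon$, and apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Generic Systems}
The systems above are highly structured, so one might still hope for a condition that is exact for almost all systems. In fixed dimensions, rank conditions, eigenvalue bounds, linear matrix inequalities and nullspace properties at finitely many horizons all define semialgebraic sets. The next result rules out every finite combination of these. Let $\mathcal W$ be the set of systems in which $A$ has spectral radius below $0.9$, the range sampled in \cite{pmv}.

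\begin{theorem}[Generic Impossibility]\label{thm:generic}
There are $n,m,p,s$ such that, for every semialgebraic set $\mathcal S$ of systems, the symmetric difference of $\mathcal S$ and $\GG$ meets $\mathcal W$ in a set of positive Lebesgue measure. The same holds for $\GG^\infty$.
\end{theorem}
\begin{proof}
Take a computably open $\Theta\subseteq[0,1]$ with infinitely many connected components. Add to the relation of Theorem~\ref{thm:runs} the box $[0,1]\times[-2,-1]^e\times[-4,-3]^e$. This adds only runs of length one, and it makes $t\mapsto(a,\vartheta,z,z',b,b')(t)$ surjective. The map $u\mapsto(Qu,Tu)$ is also surjective. Hence $\img\Psi$ is the hyperplane $\xi^a=y^a$, where $y^a$ is the output coordinate that receives $a(Tu)-\xi^a$.

For $\kappa\in(0,1]$, define $\Sigma_{\theta,\kappa}$ by replacing the output $b(Tu)-\xi^b$ in \eqref{eq:def} with $b(Tu)-\xi^b-\kappa\xi^a$. This family is affine in $(\theta,\kappa)$ and still has $A^2=0$, so it lies in $\mathcal W$. We claim that, for $\theta\in[0,1]$,
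\begin{equation}\label{eq:closure}
\theta\in\Theta\iff\exists\kappa\in(0,1]:\ \Sigma_{\theta,\kappa}\in\overline{\GG},
\end{equation}
and that the same holds with $\GG^\infty$ in place of $\GG$.

Let $\theta\in\Theta$. Conditions \eqref{eq:chain} are unchanged, so \eqref{eq:eta} holds with $\eta$ independent of $\kappa$. Condition \eqref{eq:b} becomes $b(t_{k+1})=b'(t_k)+\kappa a$. Lemma~\ref{lem:sum} therefore holds with $(1+N\kappa)|a|$ in place of $|a|$. For $\kappa<\eta/N_0$ we obtain $\Sigma_{\theta,\kappa}\in\GG^\infty$.

Let $\theta\notin\Theta$ and $\kappa\in(0,1]$. We show that no system $(\tilde A,\tilde\Psi,\tilde C)$ within a small distance $\epsilon$ of $\Sigma_{\theta,\kappa}$ has a good horizon. After a change of state coordinates close to the identity, we may assume $\tilde C=C$. Take a $\theta$-run of any length $N$, and represent $(\theta,z_k,z_{k+1},\kappa,0)$ by convex weights $t_k$ on one polytope. Put $h_k=E(t_k,0,\dots,0)$ and $x_k=((1,z_k,0),0)$. Then
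\[
Ax_k+\Psi h_k=x_{k+1},\quad Cx_k=0,\quad\varphi_s(h_k)\le-s\delta\kappa .
\]
The $h_k$ are bounded, and the $x_k$ lie in a compact set disjoint from the hyperplane $\img\Psi$, in both cases independently of $N$. For small $\epsilon$, the matrices $[\tilde\Psi,\,-x_{k+1}]$ thus have uniformly bounded right inverses. We can therefore solve
\[
\tilde Ax_k+\tilde\Psi\tilde h_k=c_kx_{k+1}
\]
with $(\tilde h_k,c_k)=(h_k,1)+O(\epsilon)$, uniformly in $k$ and $N$. For small $\epsilon$ we have $c_k>0$ and $\varphi_s(\tilde h_k)<0$. Multiplying $x_k$ and $\tilde h_k$ by $c_0\cdots c_{k-1}$ gives a null trajectory of the perturbed system with negative total margin. So $N$ is not good, and \eqref{eq:closure} is proved for both sets.

Suppose now that $\mathcal S$ agrees with $\GG$ almost everywhere in the open set $\mathcal W$. The set $\GG$ is open, and a semialgebraic set differs from its interior by a null set. Hence $\overline{\GG}\cap\mathcal W=\overline{\operatorname{int}\mathcal S}\cap\mathcal W$. By \eqref{eq:closure} and Tarski--Seidenberg, $\Theta$ is semialgebraic, so it has finitely many components. This is a contradiction. The same argument applies to $\GG^\infty$.
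\end{proof}

A Gaussian ensemble conditioned on $\mathcal W$ has positive density there, so in these dimensions every semialgebraic test errs with positive probability. Taking $\mathcal S=\GG_1\cup\dots\cup\GG_N$ shows that, for every $N$, the least good horizon is finite and exceeds $N$ with positive probability. No Cayley--Hamilton bound holds for \eqref{D1}, even generically.

\section{CONCLUSIONS AND FUTURE WORK}

We have shown that the $\ell_1$ counterpart of strong observability is undecidable, and we have determined which sets arise as its recovery regions. Applying the test of \cite{pmv} at $N=1,2,\dots$ eventually certifies every recoverable rational system, but no algorithm can also reject all the others. The gap between the horizon-free conditions of \cite{pmv} therefore cannot be closed by any decidable condition.

The results have three limitations. First, the fixed dimensions are very large, and we have not tried to reduce them. Second, the failures concern worst-case inputs. Third, the systems of Theorem~\ref{thm:main} fail close to the threshold: by Lemma~\ref{lem:sum} and \eqref{eq:G1}, a sparse support carries at most a fraction $\frac12+\frac1{64N}$ of the $\ell_1$ norm of the input of any null trajectory. Our results thus leave room for tests that may abstain near the threshold, and for procedures of unbounded length that terminate on almost all systems. Other natural questions are to find the smallest dimensions in which undecidability occurs, and to identify structured classes, such as positive systems, in which a finite test exists.

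\end{document}
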